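# The Shot Cost of Switching $f$-Divergences in Generative Modelling with Quantum Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leadbeater, Sharrock, Coyle and Benedetti proposed training a quantum circuit Born machine by letting each parameter follow the $f$-divergence with the largest derivative. They expected this heuristic to become more useful as qubits are added. In this work, we study how many shots one such update needs before its sign is reliable. We first consider their $n$-qubit ansatz at any fixed depth, with random angles, an exact classifier, and a target whose log-probability is Lipschitz. Every family drawn from their eleven divergences falls into one of two explicit classes. Either $O(n)$ shots suffice on a constant fraction of initialisations, or the sign remains almost a fair coin with $e^{\Omega(n)}$ shots. The reverse Kullback-Leibler divergence alone is in the first class, while switching among all eleven is in the second. We also show that the global reverse Kullback-Leibler divergence has no barren plateau at fixed depth, for any target of full support. We then bound the signal available to arbitrary families of divergences which share a classifier, on any circuit, and show that the cubed logarithm in this bound is necessary. On the fixed-depth ansatz, every such family needs $\Omega(n/\log^3 n)$ shots per parameter. Finally, for Haar-random circuits and a uniform target, the best choice of divergence raises the mean signal-to-noise ratio from $O(2^{-n})$ only to $\Theta(n2^{-n})$.

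## I. Introduction

Whether a variational quantum algorithm can be trained at scale depends on how many measurements are needed to find a descent direction. On a barren plateau, this number is exponential in the number of qubits. Plateaus can be caused by deep random circuits [2] and, even at small depth, by global cost functions [3]. The choice of cost function is therefore central to the design of such algorithms.

Generative modelling offers an unusually wide choice. Leadbeater et al. [1] observed that one binary classifier gives access to the gradient of every $f$-divergence between a quantum circuit Born machine (QCBM) and its target. On this basis they proposed two heuristics. The first, *$f$-switch*, updates each parameter with the divergence whose derivative is largest in magnitude. The second, *$f$-local*, replaces the divergence by an average over marginals. Both were supported by simulations on at most six qubits. The authors expected switching to be particularly useful for larger systems, and motivated locality by the danger that the global cost has a barren plateau.

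In this paper, we analyse both expectations, and ask how much any switching rule could achieve. We measure the cost of a rule by the number of shots after which the sign of a single update has a constant bias.

For the ansatz of [1] at fixed depth, with random angles, exact classifiers and smooth targets, we obtain three regimes. A local cost restricted to the light cone of each parameter needs $O(1)$ shots per parameter. The global reverse Kullback-Leibler divergence (KL) needs $O(n)$, and no family of divergences sharing one classifier improves on this by more than $O(\log^3 n)$. The two upper bounds hold on a constant fraction of initialisations. Switching among all of the divergences listed in [1] needs $e^{\Omega(n)}$ shots, although the reverse KL is one of its options. Thus, selecting the largest derivative can turn a linear cost into an exponential one.

The remainder of the paper is organised as follows. Section II introduces the estimators and our measures of signal. Section III analyses the two heuristics on shallow circuits. Section IV gives limits which hold for every family of divergences. Section V discusses the scope of the results. Proofs are given in the Appendices.

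## II. Background

### A. Born Machines

A QCBM prepares an $n$-qubit state $\psi=\psi(\theta)$ from fixed unitaries and $d$ rotations $e^{-i\theta_iV_i}$, where each $V_i$ is Hermitian and $V_i^2=1$. It outputs $x\in\{0,1\}^n$ with probability $q(x)=|\psi(x)|^2$. Writing $\chi_i=\partial_i\psi$, we have $\psi(\theta+se_i)=\psi\cos s+\chi_i\sin s$.

Let $q_i^\pm$ be the output distributions at $\theta\pm\frac{\pi}{4}e_i$. Then

$$\partial_iq=q_i^+-q_i^-=2\,\mathrm{Re}(\bar\psi\chi_i),\qquad m_i:=\frac{q_i^++q_i^-}{2}=\frac{|\psi|^2+|\chi_i|^2}{2}. \tag{1}$$

The distribution $m_i$ is the average of $q$ over $\theta_i$, and so does not depend on $\theta_i$. Each of $q$, $q_i^+$ and $q_i^-$ is at most $2m_i$.

We refer to the circuit of [1] as the *ladder ansatz*. It starts with a Hadamard gate on each qubit of a line. It then applies $D+1$ layers of rotations, separated by $D$ ladders of nearest-neighbour CZ gates. In a rotation layer, each qubit receives a $Z$ rotation followed by an $X$ rotation, so that $d=n(2D+2)$. By *random angles* we mean that $\theta$ is uniform on $[0,\pi)^d$. In this case $q$ has full support almost surely, since each $q(x)$ is a trigonometric polynomial which is nonzero at $\theta=0$.

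We call a target $p$ *$\beta$-smooth* if it has full support and flipping one bit changes $\log p(x)$ by at most $\beta$. Examples with constant $\beta$ include the uniform distribution, Gibbs distributions with bounded interactions on graphs of bounded degree, and discretised Gaussians centred in their range with width proportional to it.

### B. Estimating and Switching $f$-Divergences

Following [1], we write an $f$-divergence as $\mathbb E_p[f^*(r)]$, where $r=q/p$ and the generator $f^*$ is convex. A classifier supplies an estimate $\hat r$ of $r$, and is *exact* if $\hat r=r$. We always assume that it is fixed before the shots are drawn.

We call $\phi=f^{*\prime}(\hat r)$ the *witness*, and assume that it takes finite values. Convexity means that the witness is a nondecreasing function of $\hat r$. For any function $\phi$, define

$$g_i(\phi)=\sum_x\phi(x)\,\partial_iq(x),\qquad \sigma_i^2(\phi)=\mathrm{Var}_{q_i^+}\phi+\mathrm{Var}_{q_i^-}\phi .$$

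For an exact classifier, $g_i(\phi)$ is the derivative of the divergence. To estimate it, one draws $M$ shots from each of $q_i^+$ and $q_i^-$. We denote the shots by $x_1,\dots,x_{2M}$, and let $\tau_k=\pm1$ record the circuit which produced $x_k$. The estimator

$$\hat g_{i,f}=\frac1M\sum_{k=1}^{2M}\tau_k\,f^{*\prime}(\hat r(x_k)) \tag{2}$$

has mean $g_i(\phi)$ and variance $\sigma_i^2(\phi)/M$.

Given a nonempty finite family $\mathcal F$ of generators, $f$-switch evaluates Equation (2) for each of them on the same shots, and keeps the value of largest magnitude. The sign of this value, and its *bias* over the shots, are

$$S_i=\mathrm{sgn}\Big(\max_{f\in\mathcal F}\hat g_{i,f}+\min_{f\in\mathcal F}\hat g_{i,f}\Big),\qquad b_i=\mathbb E[S_i]. \tag{3}$$

Here $S_i=0$ stands for a zero update, or for a tie between opposite signs which is broken fairly. Training with one divergence is the case $|\mathcal F|=1$. If $|b_i|$ is small, the update moves in either direction with almost the same probability, whichever cost one wishes to decrease.

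We also use the signal-to-noise ratio

$$\rho_i(\phi)=\frac{g_i(\phi)^2}{g_i(\phi)^2+2\sigma_i^2(\phi)}=\frac{g_i(\phi)^2}{4\,\mathrm{Var}_{m_i}\phi}, \tag{4}$$

with $0/0=0$. By Chebyshev's inequality, $O(1/\rho_i(\phi))$ shots determine the sign of $g_i(\phi)$.

## III. Training Heuristics on Shallow Circuits

### A. Switching $f$-Divergences

In this Section, we show that the shot cost of $f$-switch is governed by the behaviour of the generators as $r\to\infty$. We say that a generator is *logarithmic*, or is a *power of exponent $\gamma$*, if respectively

$$f^{*\prime}(r)=A+B\log r+o(1),\ \ B>0,\qquad\text{or}\qquad f^{*\prime}(r)=A+Br^\gamma(1+o(1)),\ \ B\gamma>0 .$$

It is *flat* if $f^{*\prime}$ is constant for large $r$. Table I shows that every divergence considered in [1] has one of these types.

| Divergence | $f^{*\prime}(r)$, up to an additive constant | Type |
|---|---|---|
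| reverse KL | $\log r$ | logarithmic |
| Jeffrey | $\frac12(\log r-1/r)$ | logarithmic |
| forward Pearson | $r$ | $\gamma=1$ |
| symmetric Pearson | $r/2-1/(4r^2)$ | $\gamma=1$ |
| squared Hellinger | $-2/\sqrt r$ | $\gamma=-1/2$ |
| forward KL | $-1/r$ | $\gamma=-1$ |
| forward KL, type II | $-4/(r+1)$ | $\gamma=-1$ |
| Jensen-Shannon | $2\log\frac r{r+1}$ | $\gamma=-1$ |
| reverse KL, type II | $4\log\frac r{r+1}+\frac4{r+1}$ | $\gamma=-2$ |
| reverse Pearson | $-1/(2r^2)$ | $\gamma=-2$ |
| total variation | $\frac12\mathrm{sgn}(r-1)$ | flat |

**Table I.** The eleven divergences in Tables I and II of [1].

**Theorem 1.** *Fix $D\ge0$, $\beta\ge0$, and a finite family $\mathcal F$ of logarithmic, power or flat generators. Consider the ladder ansatz with random angles and an exact classifier. The following hold for all sufficiently large $n$, uniformly over $\beta$-smooth targets and parameters $i$.*

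*(i) Suppose that $\mathcal F$ contains a logarithmic generator and no power of positive exponent. There are $c,C>0$ such that, with $M=\lceil Cn\rceil$, there is a set of angles of probability at least $c$ on which*

$$\Pr\big[S_i=\mathrm{sgn}\,\partial_i\mathrm{KL}(q\|p)\neq0\big]\ge0.9 .$$

*(ii) In every other case, for each $\varepsilon>0$ there is $c>0$ such that*

$$\mathbb E_\theta|b_i|\le\varepsilon\qquad\text{for all }M\le e^{cn}.$$

Thus nine of the eleven divergences need exponentially many shots when used alone. Moreover, adding the forward Pearson divergence to a successful family makes it fail. In particular, this applies to the family of all eleven.

The reason is that, for a power generator, one of the $2M$ terms in Equation (2) outweighs all the others. Which term this is depends on bits outside the light cone of parameter $i$. These bits have the same law under both shifted circuits, and so the dominant term carries a random sign. For a positive exponent this term is also exponentially large, which is why $f$-switch selects it.

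The closest earlier result is due to Geffner and Domke [4]. They showed that reparameterisation estimators for $\alpha$-divergences have an exponentially small signal-to-noise ratio, except for the reverse KL, when model and target are both factorised or both Gaussian. Theorem 1 applies to entangled circuits and non-product targets, and allows the divergence to be selected from the shots. It also controls the law of the sign. A second-moment calculation does not do so, since a large variance may come from outcomes which are never sampled.

The dominance of one term in a sum with slowly varying tails goes back to Darling [5], and a similar collapse is known for importance weights in high dimension [6]. Our main task is to prove slow variation for the output of an entangling circuit, down to exponentially small probabilities. We defer the proof to Appendix C.

### B. Global and Local Cost Functions

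The reverse KL is the example used in [1] of a global cost which one should make local. We now show that it has no barren plateau on shallow circuits.

Let $I_j$ denote the set of qubits within distance $D+1$ of qubit $j$, and let $q^k,p^k$ denote single-bit marginals. Up to normalisation, the fully local cost of [1] is $\mathcal J^L=\sum_k\mathrm{KL}(q^k\|p^k)$. If parameter $i$ acts on qubit $j$, only the terms with $k\in I_j$ depend on it. Hence $\partial_i\mathcal J^L=g_i(\phi_i^L)$, where

$$\phi_i^L(x)=\sum_{k\in I_j}\log\frac{q^k}{p^k}(x),$$

and each ratio is evaluated at the $k$-th bit of $x$.

**Theorem 2.** *Consider any parameter $i$ of the ladder ansatz, with random angles and exact classifiers.*

*(i) There is an absolute constant $C$ such that, for all $n$ and $D$ and every target of full support,*

$$\mathrm{Var}_\theta\big[\partial_i\mathrm{KL}(q\|p)\big]\ge(D+2)^{-C(D+1)}.$$

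*(ii) Suppose that the target is $\beta$-smooth. There are $c,C>0$, depending only on $D$ and $\beta$, such that with probability at least $c$ we have $|\partial_i\mathrm{KL}(q\|p)|\ge c$ and $\sigma_i^2(\log r)\le Cn$.*

*(iii) Under the assumptions of (ii), with probability at least $c$ we have $|\partial_i\mathcal J^L|\ge c$ and $\sigma_i^2(\phi_i^L)\le C$.*

The bound in (i) does not depend on $n$ or on the target, and is inverse polynomial for $D=O(\log n/\log\log n)$. It holds because the entropy of $q$ has a Fourier component of frequency four in $\theta_i$. The term involving the target has frequency at most two, and so cannot cancel it.

Rudolph et al. [7] computed the variance of the exact *forward* KL for product and Haar-random circuits, and found that it need not vanish. They also showed that plug-in estimates from samples are untrainable. Kieferová et al. [8] proposed unbounded losses as a way around plateaus. Other works transfer concentration of individual probabilities to nonlinear losses, under clipping or Lipschitz assumptions [9, 10]. Theorem 2 shows that concentration of the individual probabilities does not pass to the exact reverse KL, which is a sum of $2^n$ terms. The proof is given in Appendix B.

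## IV. Limits for Arbitrary Families of Divergences

### A. General Circuits

One may hope to improve on the reverse KL with new generators, or with a better way of choosing among them. To bound all such choices, define

$$\rho_i^*=\sup\{\rho_i(\phi):\ \phi\text{ is a nondecreasing function of }\hat r\}.$$

This is the signal obtained if the best divergence for parameter $i$ is chosen with full knowledge of the circuit and the target. It also limits the selection from the shots made in Equation (3).

**Lemma 1.** *For every QCBM, classifier and finite family $\mathcal F$, we have $b_i^2\le8M\rho_i^*$. The family may depend on $i$, $\theta$ and $p$, and its generators may be rescaled by arbitrary positive constants.*

Let $G_{ij}=\mathrm{Re}(\langle\chi_i|\chi_j\rangle-\langle\chi_i|\psi\rangle\langle\psi|\chi_j\rangle)$ be the Fubini-Study metric, which is one quarter of the quantum Fisher information. Let $\Lambda\ge1$ be an upper bound on its eigenvalues. If all parameters use the same witness, the Braunstein-Caves inequality [11] gives $\sum_i\rho_i(\phi)\le2\Lambda$. We now determine how far switching can raise this ceiling.

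**Theorem 3.** *There are absolute constants $c,C>0$ such that the following hold. For every QCBM, every $\theta$, and every classifier shared by the $d$ parameters,*

$$\sum_{i=1}^d\rho_i^*\le C\Lambda\log^3(2d).$$

*Conversely, for arbitrarily large $d$, there are a QCBM, a point $\theta$ with $\Lambda=2$, and a target such that the exact classifier gives $\sum_i\rho_i^*\ge c\log^3(2d)$.*

Two of the logarithms arise as in the Rademacher-Menshov inequality, and our example adapts the Hilbert-matrix construction which shows that inequality to be sharp [12]. The third arises because the noise of each parameter is measured under its own shifted circuits. Different parameters can therefore use the tail of $\hat r$ at different scales. The proofs of Lemma 1 and Theorem 3 are given in Appendix D.

For the ladder ansatz, $G_{ij}$ is the real part of the covariance, in the input product state, of $V_i$ and $V_j$ propagated back to the input. Each of these operators is supported within distance $D$ of its qubit. Each row of $G$ thus has at most $(4D+1)(2D+2)$ nonzero entries, all of modulus at most one. Taking this number as $\Lambda$, we obtain the following.

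**Corollary 1.** *For the ladder ansatz, at every $\theta$ and for every target, shared classifier and choice of finite families,*

$$\frac1d\sum_{i=1}^db_i^2\le C\,\frac{(D+1)\,M\log^3(2d)}{n},$$

*where $C$ is an absolute constant.*

At fixed depth, a constant bias on a constant fraction of the parameters therefore requires $M=\Omega(n/\log^3n)$. By Theorem 2, for smooth targets and on average over random angles, the reverse KL is optimal up to these logarithms.

The local estimator of Theorem 2(iii) escapes this bound because different parameters use different classifiers. It is essential to discard the classifiers outside the light cone. The sum over all $n$ of them is again a single witness, and needs $\Omega(n)$ shots.

### B. Haar-Random Circuits

We finally ask whether a well-chosen divergence can remove the plateau of a deep circuit. We model such a circuit by taking its last fixed unitary to be Haar-random. This does not affect $G$.

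**Theorem 4.** *Let the last unitary of a QCBM be Haar-random. Suppose that the target is fixed, and that the classifier depends on this unitary only through $\psi$. There are absolute constants $c,C>0$ such that the following hold.*

*(i) Every generator fixed in advance has $\mathbb E\rho_i\le G_{ii}/(2^n-1)$.*

*(ii) We always have $\mathbb E\rho_i^*\le Cn2^{-n}$.*

*(iii) For the uniform target, the exact classifier and sufficiently large $n$, we have $\mathbb E\rho_i^*\ge c\,G_{ii}\,n2^{-n}$.*

By Lemma 1, every family needs $\Omega(2^n/n)$ shots for a constant mean squared bias. Part (iii) shows that the factor $n$ in (ii) cannot be removed whenever $G_{ii}$ is bounded below. This factor is analogous to the statistical dimension of the cone of monotone sequences of length $N$, which is asymptotic to $\log N$ [13]. The proof is given in Appendix E.

## V. Discussion

We have quantified the two freedoms identified in [1]. Under the assumptions of Theorem 1, the choice of divergence can be worth an exponential factor, but the reverse KL already attains all but a polylogarithmic part of this gain. Locality saves a further factor of about $n$. The size of a derivative is a poor criterion for switching, because it favours the generators with the heaviest tails. Removing the positive powers from a family which contains the reverse KL repairs the heuristic at initialisation.

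Our results have several restrictions. They concern one update, and do not bound total training time. In particular, Theorem 1(ii) does not say that the bias is exponentially small, and a different algorithm might accumulate many weakly biased signs. The results are asymptotic, with constants which deteriorate quickly with depth, so they are consistent with the small experiments of [1]. Theorem 1 assumes a smooth target, and does not cover the randomly generated circuit targets used in some of those experiments.

Finally, our positive results assume exact classifiers, and do not account for the cost of training them. That cost may favour local classifiers by much more than a factor of $n$. The upper bounds on signal in Section IV apply equally to trained classifiers. It would be interesting to know whether the logarithms in Corollary 1 can be removed for the ladder ansatz, since they cannot be removed for general circuits.

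## Appendix A: Light Cones of the Ladder Ansatz

In this Appendix, we collect the facts used to prove Theorems 1 and 2. Angles are compared modulo $\pi$, and global phases are ignored.

We say that a qubit is *frozen* if its first two angles equal $\pi/4$ and its other angles are zero. It is then in the state $|0\rangle$ from the first layer onwards, and the CZ gates touching it act trivially. If the neighbours of qubit $j$ are frozen, then qubit $j$ evolves on its own. The output is a product over the qubits to its left, the qubit itself, and the qubits to its right.

**Lemma 2.** *Suppose that $\theta$ and $\theta^\circ$ differ only on qubits $j-1,j,j+1$, and by at most $\eta$ in each angle. Let $w$ be any collection of output bits outside $I_j$. Then $w$ has the same law at $\theta$ and $\theta^\circ$. The conditional laws $P,P^\circ$ of the bits in $I_j$, given $w$, satisfy*

$$\mathrm{TV}(P,P^\circ)\le\|\sqrt P-\sqrt{P^\circ}\|_2\le\zeta:=6(D+1)\eta .$$

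*Proof.* Change the angles one at a time, and propagate each change to the output. A CZ ladder extends the support of an operator by at most one site on each side. Hence $\psi(\theta)=W\psi(\theta^\circ)$, where $W$ is a unitary on $I_j$ with $\|W-1\|\le\zeta$. This unitary commutes with the measurement of $w$, so the law of $w$ is unchanged, and the normalised conditional states are within distance $\zeta$. The second inequality follows from the reverse triangle inequality, applied to each outcome. The first follows from Cauchy-Schwarz. ∎

Now fix a parameter $i$, acting on qubit $j_0$. Write $I=I_{j_0}$, and let $y$ denote the bits of $x$ outside $I$. By Lemma 2, the law of $y$ does not depend on $\theta_i$. In particular, it is the same under $q$, $q_i^\pm$ and $m_i$. We factorise the ratio as

$$r(x)=r_0(y)\,z(x),\qquad r_0(y)=\frac{q(y)}{p(y)},\qquad z(x)=\frac{q(x_I|y)}{p(x_I|y)} .$$

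**Lemma 3.** *Let $p$ be $\beta$-smooth. Fix $y$ and all angles except $\theta_i$. Draw $\theta_i$ uniformly, and draw $x_I$ from $q$, $q_i^+$, $q_i^-$ or $m_i$, conditioned on $y$. Then $\mathbb E z^\lambda\le C$ for all $|\lambda|\le1/4$, and $\mathbb E\log^2z\le C$, where $C$ depends only on $D$ and $\beta$.*

*Proof.* It suffices to consider $m_i$, since the other three distributions are at most $2m_i$. Smoothness gives $p(x_I|y)\ge(2e^\beta)^{-|I|}$, so $z$ is bounded above.

As a function of $\theta_i$, we have $q(x)=m_i(x)[1+a_x\cos2(\theta_i-t_x)]$ for some $a_x\in[0,1]$ and $t_x$. It follows that

$$q(x)\ge m_i(x)\cos^2(\theta_i-t_x). \tag{A1}$$

Therefore

$$\mathbb Ez^{-1/4}\le\sum_{x_I}m_i(x_I|y)^{3/4}\cdot\frac1\pi\int_0^\pi|\cos t|^{-1/2}dt\le C .$$

Together with the upper bound on $z$, this gives both claims. ∎

The next inequality uses the parent Hamiltonian of the circuit. Such Hamiltonians were used to prove expansion of output distributions in [14, 15].

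**Lemma 4.** *Let $\phi$ be a real function. For each $k$, let $\phi_k$ be a real function of the bits outside $I_k$. Then $\mathrm{Var}_q\phi\le\sum_{k=1}^n\mathbb E_q(\phi-\phi_k)^2$.*

*Proof.* Let $U$ be the circuit, and let $\Pi_k=U|1\rangle\langle1|_kU^\dagger$. This projector is supported on $I_k$ and annihilates $\psi$. Moreover, $\sum_k\Pi_k\ge1-|\psi\rangle\langle\psi|$. Regarding functions as diagonal operators, we have $\Pi_k\phi_k\psi=0$. Thus

$$\mathrm{Var}_q\phi\le\sum_k\|\Pi_k\phi\psi\|^2=\sum_k\|\Pi_k(\phi-\phi_k)\psi\|^2\le\sum_k\mathbb E_q(\phi-\phi_k)^2.\qquad∎$$

## Appendix B: Proof of Theorem 2

*Part (i).* Define $\theta^\circ$ from $\theta$ as follows. Freeze the neighbours of $j_0$. On qubit $j_0$, keep $t=\theta_i$, set the other angle in the same layer to $\pi/4$, and set the remaining angles to zero. At $\theta^\circ$, qubit $j_0$ is independent of the others, and outputs $0$ with probability $(1+\sin2t)/2$.

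Up to a term independent of $t$, the output entropy at $\theta^\circ$ is therefore $\bar h(t)=h((1+\sin2t)/2)$, where $h$ is the binary entropy. Both $\bar h(t)$ and $\cos4t$ are strictly decreasing functions of $\sin^22t$, and so are positively correlated. Since $\cos4t$ has mean zero,

$$c_0:=\mathbb E_t[\bar h(t)\cos4t]>0 .$$

Let $E$ be the event that each angle which we reset lies within $\eta$ of its new value. This event is independent of $t$, and has probability at least $(2\eta/\pi)^{6(D+1)}$.

We use the following continuity bound [16]: two distributions on $N$ points at total variation distance at most $\zeta\le1/2$ have entropies within $\zeta\log N+h(\zeta)$. On $E$, Lemma 2 and the chain rule for entropy then give

$$|H(q_\theta)-H(q_{\theta^\circ})|\le\zeta(2D+3)\log2+h(\zeta)\qquad\text{for all }t .$$

The right-hand side is at most $c_0/2$ if $\eta$ is a small absolute constant times $(D+1)^{-2}$.

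We have $\mathrm{KL}(q\|p)=-H(q)-\mathbb E_q\log p$. The last term is a linear combination of $1$, $\cos2t$ and $\sin2t$, and is therefore orthogonal to $\cos4t$. Hence $|\mathbb E_t[\mathrm{KL}\cos4t]|\ge c_0/2$ on $E$.

The divergence is continuously differentiable, because $|\partial_iq|\le2\sqrt q$. Integrating by parts gives $\mathbb E_t|\partial_i\mathrm{KL}|\ge2c_0$ on $E$. Consequently,

$$\mathbb E_\theta|\partial_i\mathrm{KL}|\ge2c_0(2\eta/\pi)^{6(D+1)}. \tag{B1}$$

By periodicity the derivative has mean zero, so its variance is at least the square of this quantity.

*Part (ii).* From now on, constants may depend on $D$ and $\beta$. Since the law of $y$ does not depend on $\theta_i$, we have $g_i(\log r)=g_i(\log z)$. Using $|\partial_iq|\le2m_i$ and Lemma 3, we obtain $\mathbb E_\theta\,g_i(\log r)^2\le C$. By Equation (B1) and the Paley-Zygmund inequality, $|g_i(\log r)|\ge c'$ with probability at least $c'$, for some $c'>0$.

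We next bound the noise. Apply Lemma 4 to $\phi=\log r$, taking $\phi_k$ to be the log-ratio of the marginals outside $I_k$. Then $\phi-\phi_k$ is the log-ratio of the two conditional laws on $I_k$. Its second moment under $q$ is bounded, by smoothness and the inequality $u\log^2u\le1$ on $(0,1]$. Thus $\mathrm{Var}_q\log r\le Cn$. Moreover,

$$\mathrm{Var}\log r_0\le2\,\mathrm{Var}_q\log r+2\,\mathbb E_q\log^2z,\qquad \mathrm{Var}_{m_i}\log r\le2\,\mathrm{Var}\log r_0+2\,\mathbb E_{m_i}\log^2z .$$

Since $\sigma_i^2(\phi)\le2\,\mathrm{Var}_{m_i}\phi$, Lemma 3 gives $\mathbb E_\theta\,\sigma_i^2(\log r)\le Cn$. By Markov's inequality, after enlarging $C$, we have $\sigma_i^2(\log r)\le Cn$ except with probability $c'/2$. This proves (ii).

*Part (iii).* On $E$, the sum $\sum_{k\in I}H(q^k)$ is within $(2D+3)h(\zeta)$ of $\bar h(t)$ plus a term independent of $t$. For $\eta$ small enough in terms of $D$, the argument of part (i) gives $\mathbb E_\theta|\partial_i\mathcal J^L|\ge c$.

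Inequality (A1) also holds for each single-bit marginal, for the same reason. Smoothness gives $p^k\ge(2e^\beta)^{-1}$. Hence $\mathbb E_\theta\mathbb E_{m_i}(\phi_i^L)^2\le C$, which bounds the means of both $g_i(\phi_i^L)^2$ and $\sigma_i^2(\phi_i^L)$. We conclude as in part (ii). ∎

## Appendix C: Proof of Theorem 1

We prove this theorem in three steps. We first show that both tails of $\log r_0$ vary slowly. We then deduce that one shot dominates each power sum, and finally identify the sign of the update. Constants may depend on $D$, $\beta$ and $\mathcal F$. All estimates are uniform in the target and in $i$.

### 1. Slow Variation

**Lemma 5.** *For each $0<\epsilon\le1/10$ there is $c_1>0$ such that the following holds with probability $1-o(1)$ over the angles other than $\theta_i$. For either sign, the tail $T(t)=\Pr_{y\sim q}[\pm\log r_0(y)>t]$ satisfies*

$$T(t+1)\ge(1-\epsilon)\,T(t)-e^{-c_1n}\qquad\text{for all }t\in\mathbb R .$$

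*Proof.* Let $\mu_0+\mu_1=1$ and $\mu_1/\mu_0=e^{\beta+2}$. We will choose small constants $\delta$, $\kappa$ and $\eta$, in this order.

Select at least $n/(2D+3)-3$ sites $j$ whose windows $I_j$ have full length, and are disjoint from each other and from $I$. The *ideal angles* at such a site freeze qubits $j\pm1$, and make qubit $j$ output $1$ with probability $\mu_1$. We call $j$ a *cut* if all angles on these three qubits are within $\eta$ of one fixed choice of ideal angles. These events are independent and have constant probability. With probability $1-o(1)$, the number of cuts is therefore $k=\Omega(n)$. We fix angles for which this holds.

Consider one cut $j$, and let $q^\circ$ be the law of $y$ when the angles at this cut alone are made ideal. Write $y=(w_-,v_-,y_j,v_+,w_+)$ from left to right, where $v_-$ and $v_+$ are the $D+1$ bits of $I_j$ on each side of $j$. Since $q^\circ$ factorises at $j$,

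$$q^\circ(v_-,y_j,v_+|w_-,w_+)=q^\circ(v_-|w_-)\,\mu_{y_j}\,q^\circ(v_+|w_+). \tag{C1}$$

We call the cut *left-bad* for $y$ if $q^\circ(v_-|w_-)<\kappa$, and *right-bad* if $q^\circ(v_+|w_+)<\kappa$.

Under $q$, conditionally on $(w_-,w_+)$, Lemma 2 shows that each of these events has probability at most $2^{D+1}\kappa+\zeta$. It also shows that $y_j=1$ with probability within $\zeta$ of $\mu_1$. Choose $\kappa$ and $\eta$ so that $2^{D+1}\kappa+\zeta\le\delta/4$.

Left-badness depends only on bits to the left of $j$. We may therefore reveal $y$ from left to right, and apply the Azuma-Hoeffding inequality to the number of left-bad cuts and to the number of cuts with $y_j=1$. For right-bad cuts we reveal $y$ in the opposite order. It follows that, except with probability $4e^{-\delta^2k/8}\le e^{-c_1n}$, at most $\delta k$ cuts are bad, and the number of cuts with $y_j=1$ is within $\delta k$ of $\mu_1k$. We call such a string *typical*.

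If $j$ is not bad, the quantity (C1) is at least $\kappa^2\mu_0$ for both values of $y_j$. Take $\eta$ so small that $\zeta$ is a small multiple of $\delta\kappa\sqrt{\mu_0}$. Lemma 2 then gives

$$(1-\delta)\frac{\mu_1}{\mu_0}\le\frac{q(y\text{ with }y_j=1)}{q(y\text{ with }y_j=0)}\le\frac1{1-\delta}\,\frac{\mu_1}{\mu_0}. \tag{C2}$$

Marginals of a $\beta$-smooth distribution are $\beta$-smooth. For $\delta\le1/2$, changing $y_j$ from $0$ to $1$ thus increases $\log r_0$ by at least $2+\log(1-\delta)>1$.

We now count pairs $(y,j)$ in which $y$ is typical, $\log r_0(y)>t$, and $j$ is a cut which is not bad and has $y_j=0$. Each such $y$ belongs to at least $(\mu_0-2\delta)k$ pairs. Flipping $y_j$ gives a string $y'$ with $\log r_0(y')>t+1$. Each $y'$ arises from at most $(\mu_1+\delta)k+1\le(\mu_1+2\delta)k$ pairs, since this bounds its number of ones at cuts. Summing $q(y')$ over the pairs, and using (C2), we obtain

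$$(\mu_1+2\delta)\,T(t+1)\ge(1-\delta)\frac{\mu_1}{\mu_0}(\mu_0-2\delta)\big(T(t)-e^{-c_1n}\big).$$

For sufficiently small $\delta$, this proves the claim for the upper tail. For the lower tail, flip ones to zeros and use the other inequality in (C2). ∎

In what follows, we condition on the event of Lemma 5. Setting $\widetilde T=T+e^{-c_1n}/\epsilon$, its conclusion implies

$$\widetilde T(t-1)\le(1+2\epsilon)\,\widetilde T(t). \tag{C3}$$

### 2. Dominance of a Single Shot

Write $r_k=r(x_k)$ and $z_k=z(x_k)$, and let $y^{(k)}$ be the part of shot $k$ outside $I$. Given the other angles, the $2M$ strings $y^{(k)}$ are independent and identically distributed, and are independent of $\theta_i$. Suppose that $M\le e^{cn}$ with $c\le c_1/10$.

We first show that all sampled ratios are large. The lower tail satisfies $T(t)=\sum_{y:\,r_0(y)<e^{-t}}q(y)\le e^{-t}$. Start at $t=c_1n$, and apply (C3) $\lceil2c_1n\rceil$ times. Since $\epsilon\le1/10$, this gives $\Pr[r_0<e^{c_1n}]\le e^{-c_1n/2}$ for large $n$. By Lemma 3, we also have $\Pr[z_k<e^{-c_1n/2}]\le Ce^{-c_1n/8}$. Hence, with probability $1-o(1)$ over the angles and the shots,

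$$\min_kr_k\ge e^{c_1n/2}. \tag{C4}$$

Now fix an exponent $\gamma\ne0$ occurring in $\mathcal F$. Let $\xi_k=\mathrm{sgn}(\gamma)\log r_0(y^{(k)})$, and let $k^*$ maximise $\xi_k$, with ties broken uniformly. We use the same index $k^*$ for all exponents of the same sign. For every $\theta$ this index is uniform, and so **$\tau_{k^*}$ is a fair coin**.

Put $s=\min\{1,1/(4|\gamma|)\}$ and $\lambda=|\gamma|s$, and assume that $\epsilon\le\lambda/4$. By (C3), for every $t$,

$$\mathbb E\big[1_{\xi_k\le t}\,e^{-\lambda(t-\xi_k)}\big]\le\sum_{l\ge0}e^{-\lambda l}\big(\widetilde T(t-l-1)-\widetilde T(t-l)\big)\le2\epsilon\,\widetilde T(t)\sum_{l\ge0}e^{-\lambda l}(1+2\epsilon)^l\le C\epsilon\,\widetilde T(t),$$

where $C$ does not depend on $\epsilon$.

We apply this with $t=t_k:=\max_{k'\ne k}\xi_{k'}$, which is independent of $\xi_k$ and equals $\xi_{k^*}$ whenever $k\ne k^*$. The events $\{\xi_k>t_k\}$ are disjoint, so $\sum_k\mathbb E\,T(t_k)\le1$. Therefore

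$$\mathbb E\sum_{k\ne k^*}e^{-\lambda(\xi_{k^*}-\xi_k)}\le C\big(\epsilon+2Me^{-c_1n}\big)=C\epsilon+o(1). \tag{C5}$$

Let $R_\gamma=\sum_{k\ne k^*}(r_k/r_{k^*})^\gamma$. Since $s\le1$,

$$R_\gamma^s\le z_{k^*}^{-\gamma s}\cdot\sum_{k\ne k^*}e^{-\lambda(\xi_{k^*}-\xi_k)}z_k^{\gamma s}.$$

Condition on $k^*$, the strings $y^{(k)}$ and the angles other than $\theta_i$, and apply Lemma 3. The first factor has mean at most $C$. By (C5), the second has mean at most $C\epsilon+o(1)$. Cauchy-Schwarz then gives $\mathbb ER_\gamma^{s/2}\le C\sqrt\epsilon+o(1)$. By Markov's inequality, except with probability $C\sqrt\epsilon+o(1)$,

$$R_\gamma\le1/4\qquad\text{for every exponent }\gamma\text{ occurring in }\mathcal F. \tag{C6}$$

### 3. The Sign of the Update

Suppose that (C4) and (C6) hold, and consider a power generator. The constant $A$ cancels in Equation (2), because $\sum_k\tau_k=0$. For large $n$, each factor $1+o(1)$ lies in $[3/4,5/4]$. It follows that

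$$\mathrm{sgn}\,\hat g_{i,f}=\mathrm{sgn}(\gamma)\,\tau_{k^*},\qquad|\hat g_{i,f}|\ge\frac{7|B|}{16M}\,r_{k^*}^\gamma . \tag{C7}$$

Flat generators give $\hat g_{i,f}=0$.

We now prove (ii). Suppose first that $\mathcal F$ contains a positive exponent, and let $\gamma_0$ be the smallest one. Reduce $c$ so that $c\le\gamma_0c_1/4$. For positive exponents, (C6) implies that $r_{k^*}=r_{\max}:=\max_kr_k$. By (C4) and (C7), every positive power then has $|\hat g_{i,f}|=\Omega(r_{\max}^{\gamma_0/2})$. Every other generator has $|\hat g_{i,f}|=O(\log r_{\max})$. A positive power is therefore selected, and $S_i=\tau_{k^*}$.

Otherwise, $\mathcal F$ contains only negative powers and flat generators. Then $S_i=-\tau_{k^*}$, or $S_i=0$ if all generators are flat.

In each case, except with probability $C\sqrt\epsilon+o(1)$, the sign $S_i$ equals a variable in $[-1,1]$ whose mean is zero for every $\theta$. Hence $\mathbb E_\theta|b_i|\le2C\sqrt\epsilon+o(1)$. Choosing $\epsilon$ small enough in terms of $\varepsilon$ proves (ii).

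For (i), let $\hat g$ be the estimator for the reverse KL, and consider the angles supplied by Theorem 2(ii). Take $M=\lceil Cn\rceil$ with $C$ large. By Chebyshev's inequality, with probability at least $0.95$, the estimate $\hat g$ has the correct sign and is bounded away from zero.

Apply (C4) with $\epsilon=1/10$. By Markov's inequality, after discarding a set of angles of probability $o(1)$, it holds with probability at least $0.95$ over the shots. On this event, each logarithmic generator gives $B\hat g+o(1)$ with $B>0$, and every other member of $\mathcal F$ gives $o(1)$. Thus $S_i=\mathrm{sgn}\,\partial_i\mathrm{KL}(q\|p)$ with probability at least $0.9$. ∎

## Appendix D: Proofs of Lemma 1 and Theorem 3

### 1. Proof of Lemma 1

We drop the index $i$. For $s\in[0,1]$, let $b(s)$ be the mean of $S$ when the two batches are drawn from $m\pm\frac s2\partial q=(1-s)m+sq^\pm$. Exchanging the batches reverses $S$, so $b(0)=0$. We also have $b(1)=b$.

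Let $h_k(x)$ be the mean of $S$ at this value of $s$, when shot $k$ is set to $x$. Each estimator in Equation (2) is nondecreasing in $\tau_k\hat r(x_k)$, and hence so is $S$. Thus $\tau_kh_k$ is a nondecreasing function of $\hat r$. By the product rule and the definition of $\rho^*$,

$$|b'(s)|=\frac12\Big|\sum_kg(\tau_kh_k)\Big|\le\sqrt{\rho^*}\sum_k\sqrt{\mathrm{Var}_mh_k}.$$

The law of each shot is at least $(1-s)m$, so $\mathrm{Var}_mh_k\le\mathrm{Var}[h_k(x_k)]/(1-s)$. The centred variables $h_k(x_k)$ are projections of $S-\mathbb ES$ onto mutually orthogonal subspaces, so their variances sum to at most one. Therefore $|b'(s)|\le\sqrt{2M\rho^*/(1-s)}$. Integrating over $s$ gives $|b|\le\sqrt{8M\rho^*}$. ∎

### 2. The Upper Bound in Theorem 3

Arrange the outcomes along $[0,1]$ in increasing order of $\hat r$, giving $x$ an interval of length $q(x)$. On this interval, define $s_i=\partial_iq(x)/q(x)$. Outcomes with $q(x)=0$ have $\partial_iq(x)=0$, and so $g_i(\phi)=\int_0^1\phi s_i$.

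For real coefficients $a_i$, let $\chi=\sum_ia_i\chi_i$. The overlap $\langle\psi|\chi\rangle$ is imaginary, so removing the component of $\chi$ along $\psi$ does not change $\mathrm{Re}(\bar\psi\chi)$. By Equation (1), $\|\sum_ia_is_i\|_2^2\le4a^TGa$. It follows that

$$\|s_i\|_2\le2,\qquad\sum_i\Big(\int\phi s_i\Big)^2\le4\Lambda\|\phi\|_2^2\quad\text{for all }\phi\in L^2[0,1]. \tag{D1}$$

Since $\mathrm{Var}_{m_i}\phi\ge\frac12\mathrm{Var}_q\phi$, this also proves the bound $\sum_i\rho_i(\phi)\le2\Lambda$ quoted in Section IV.

For an integer $K\ge1$, divide $[0,1]$ at the points $2^{-l}$ and $1-2^{-l}$, where $1\le l\le K+1$. This gives two end intervals of total length $2^{-K}$, and $2K$ inner intervals $J$. Let $\omega_i(J)$ be the supremum of $|\int_{J'}s_i|$ over subintervals $J'\subseteq J$. We claim that

$$\rho_i^*\le4\cdot2^{-K}+16\sum_J\frac{\omega_i(J)^2}{|J|}. \tag{D2}$$

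Let $\phi$ be nondecreasing, with mean zero and variance one under $m_i$. Then $\sum\phi^2|\psi|^2\le2$ and $\sum\phi^2|\chi_i|^2\le2$. By Equation (1) and Cauchy-Schwarz, the end intervals contribute at most $2\sqrt{2\cdot2^{-K}}$ to $|g_i(\phi)|$.

Let $\Phi_J$ be the essential supremum of $|\phi|$ on an inner interval $J$. The second mean value theorem for integrals gives $|\int_J\phi s_i|\le2\Phi_J\omega_i(J)$. By monotonicity, $|\phi|\ge\Phi_J$ throughout one of the two intervals adjacent to $J$, and that interval has length at least $|J|/2$. Each interval is used at most twice in this way, so $\sum_J|J|\Phi_J^2\le4\|\phi\|_2^2\le8$. Hence

$$|g_i(\phi)|\le2\sqrt{2\cdot2^{-K}}+2\sqrt8\,\Big(\sum_J\frac{\omega_i(J)^2}{|J|}\Big)^{1/2}.$$

Since $\rho_i(\phi)=g_i(\phi)^2/4$, this proves (D2).

Next, bisect $J$ repeatedly to form dyadic subintervals at levels $0,\dots,K$. An initial segment of $J$ is a disjoint union of at most one subinterval from each level, and a remainder of length at most $2^{-K}|J|$. Any subinterval is the difference of two initial segments. Using $\|s_i\|_2\le2$ for the remainder, we obtain

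$$\omega_i(J)^2\le8(K+1)\sum_{J'\text{ dyadic}}\Big(\int_{J'}s_i\Big)^2+32\cdot2^{-K}|J| .$$

Summing over $i$, and applying (D1) to the indicator of each $J'$, gives

$$\sum_i\omega_i(J)^2\le32|J|\big(\Lambda(K+1)^2+d\,2^{-K}\big).$$

Substituting this into (D2) with $K=\lceil\log_2(2d)\rceil$ proves the upper bound. ∎

### 3. The Example in Theorem 3

Let $k=2^K$. We use outcomes $(l,t)$ with $1\le l\le K$ and $1\le t\le3k$, and set $\psi(l,t)=\sqrt{2^{-l}/(3k)}$. One further outcome $*$ carries the remaining probability. Each parameter also has its own outcome $o_i$, with $\psi(o_i)=0$.

Choose a target of full support for which $r$ is strictly increasing along $*,(1,1),(1,2),\dots,(K,3k)$. On all other outcomes $r=0$.

For $k<j\le2k$, define a real vector $v_{l,j}$ by

$$v_{l,j}(l,t)=\frac{\kappa}{t-j-1/2}\qquad\text{for }j-k<t\le j+k,$$

and by zero elsewhere. Its entries sum to zero, so it is orthogonal to $\psi$.

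For fixed $l$, these vectors are translates of one kernel. Its Fourier transform has modulus $4\kappa|\sum_{t=1}^k\sin((2t-1)u)/(2t-1)|$ at frequency $2u$. These partial sums of the square wave are bounded uniformly in $k$ and $u$. By Plancherel's theorem, we can thus fix an absolute constant $\kappa>0$ such that $\|\sum_ja_jv_{l,j}\|\le\|a\|$ for all $a$.

To each pair $(l,j)$ we assign $2^l$ parameters $i$, with

$$\chi_i=2^{-l/2}v_{l,j}+\sqrt{1-2^{-l}\|v_{l,j}\|^2}\;|o_i\rangle .$$

These are unit vectors orthogonal to $\psi$. They are the derivatives at $\theta=0$ of a circuit which prepares $\psi$ and then applies the $d$ rotations. Indeed, one may take $V_i=i|\chi_i\rangle\langle\psi|-i|\psi\rangle\langle\chi_i|$ on the span of $\psi$ and $\chi_i$, and $V_i=1$ on its orthogonal complement.

There are $d\le2\cdot4^K$ parameters. Applying Cauchy-Schwarz within each group of $2^l$ parameters gives $\|\sum_ia_i\chi_i\|^2\le2\|a\|^2$. We may therefore take $\Lambda=2$.

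For a parameter assigned to $(l,j)$, let $\phi$ be the indicator of the outcomes above $(l,j)$. Then

$$g_i(\phi)\ge\frac{2\kappa\,2^{-l}\log k}{\sqrt{3k}},\qquad\mathrm{Var}_{m_i}\phi\le\mathbb E_{m_i}\phi\le\frac32\,2^{-l}.$$

Hence $\rho_i^*\ge\frac29\kappa^22^{-l}(\log k)^2/k$. There are $k2^l$ parameters at each of the $K$ levels, and so

$$\sum_i\rho_i^*\ge\tfrac29\kappa^2K(\log k)^2=\Omega(\log^3d).\qquad∎$$

## Appendix E: Proof of Theorem 4

Let $N=2^n$, and condition on $\psi$ and on the classifier. We can write $\chi_i=\langle\psi|\chi_i\rangle\psi+\sqrt{G_{ii}}\,u$, where $u$ is uniform on the unit sphere of $\psi^\perp$. For any real function $\phi$,

$$g_i(\phi)=2\sqrt{G_{ii}}\;\mathrm{Re}\langle\phi\psi|u\rangle . \tag{E1}$$

The component of $\phi\psi$ in $\psi^\perp$ has squared norm $\mathrm{Var}_q\phi$.

*Part (i).* If $\phi$ does not depend on $u$, then $\mathbb Eg_i(\phi)^2=2G_{ii}\mathrm{Var}_q\phi/(N-1)$. The claim follows from $\mathrm{Var}_{m_i}\phi\ge\frac12\mathrm{Var}_q\phi$.

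*Part (ii).* We use (D2) with $K=n$. Write $u=\xi^\perp/\|\xi^\perp\|$, where $\xi^\perp$ is the projection onto $\psi^\perp$ of a standard complex Gaussian vector $\xi$. The norm is independent of $u$, and $\mathbb E\|\xi^\perp\|^2=N-1$. Replacing $u$ by $\xi^\perp$ therefore multiplies $\mathbb E\,\omega_i(J)^2$ by $N-1$.

After this replacement, $\int_0^ts_i=\sqrt{G_{ii}}\,(X(t)-tX(1))$. Here $X$ is the linear interpolation of a walk whose increments $2\,\mathrm{Re}(\bar\psi(x)\xi(x))$ are independent centred Gaussians of variance $2q(x)$. The increments within $J$, including partial ones at its ends, are independent and have total variance at most $2|J|$. By Doob's maximal inequality, and since $\mathbb EX(1)^2=2$, the squared oscillation of $X(t)-tX(1)$ on $J$ has mean $O(|J|)$.

Thus $\mathbb E\,\omega_i(J)^2=O(|J|/N)$. There are $2n$ inner intervals, and (D2) gives the claim.

*Part (iii).* For the uniform target, $r$ orders the outcomes by their probabilities under $q$, which are almost surely distinct. Since $\Pr[q(x)>t]=(1-t)^{N-1}$, for large $n$ we have $\max_xq(x)\le N^{-1/2}$ with probability at least $1/2$. We condition on such a state $\psi$.

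Let $K=\lfloor n/4\rfloor$. For $1\le l\le K$, let $A_l$ be the smallest set of most likely outcomes with $q(A_l)\ge4^{-l}$. These sets are nested, and

$$|A_l|/N\le q(A_l)\le2\cdot4^{-l}\le1/2 .$$

Consider the nondecreasing witness

$$\phi=\sum_{l:\ g_i(1_{A_l})>0}2^l\,1_{A_l}.$$

By (E1), the positive part of $g_i(1_{A_l})$ has mean at least $c\sqrt{G_{ii}\,q(A_l)(1-q(A_l))/N}$. Hence $\mathbb Eg_i(\phi)\ge c'K\sqrt{G_{ii}/N}$.

On the other hand, $\phi^2\le4\sum_l4^l1_{A_l}$. We also have $\mathbb E|\chi_i(x)|^2\le q(x)+2/N$, which gives $\mathbb E\,m_i(A_l)\le4\cdot4^{-l}$. Therefore $\mathbb E\,\mathrm{Var}_{m_i}\phi\le16K$. By Cauchy-Schwarz,

$$\mathbb E\rho_i^*\ge\frac{(\mathbb Eg_i(\phi))^2}{4\,\mathbb E\,\mathrm{Var}_{m_i}\phi}=\Omega\Big(\frac{G_{ii}\,n}{N}\Big).$$

Averaging over $\psi$ completes the proof. ∎
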